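# A Square-Root Barrier for Second-Order Methods in Nonconvex Sparse Learning Models

Claude

*Autonomous unpublished manuscript*

## Abstract

One Newton step solves a least squares problem, whatever its condition number $\kappa$. Second-order hard thresholding methods are built on the hope that this advantage survives a sparsity constraint. In this paper, we determine how much of it survives in the worst case. Suppose that some method recovers a sparse parameter in $\kappa^\alpha$ iterations, up to logarithmic factors, where each iteration may invert arbitrary matrices. We prove that every Boolean circuit of size $W$ then has an equivalent circuit of quasi-polynomial size and depth about $W^{2\alpha}$. Hence $\alpha\ge 1/2$, unless all computations admit a polynomial parallel speed-up. This holds even with unlimited preprocessing of the Hessian, any polynomial relaxation of the sparsity level, and a Hessian with only two distinct eigenvalues. A greedy Newton method attains $\alpha=1/2$.

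## 1 Introduction

Sparse learning models explain a response by a small number of features. The basic example is

$$\min_{\mathbf w}\ \mathcal F(\mathbf w)=\|X\mathbf w-\mathbf y\|_2^2\qquad s.t.\ \|\mathbf w\|_0\le s^* .\tag{1}$$

Since Eq. (1) is NP-hard, algorithms are allowed a larger sparsity level $s$. Iterative hard thresholding reaches the optimal value up to accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations with $s=O(\kappa^2s^*)$ [Jain *et al.*, 2014]. Later methods need only $s=O(\kappa s^*)$ [Liu and Barber, 2020; Axiotis and Sviridenko, 2022].

These iteration counts are poor when $\kappa$ is large. For this reason, Gao and Huang [2018] proposed the update

$$\mathbf w\leftarrow\mathcal H(\mathbf w-\eta H\mathbf v,\ s),\tag{2}$$

where $\mathbf v$ is a variance-reduced gradient, $H$ is an L-BFGS estimate of the inverse Hessian, and $\mathcal H$ keeps the $s$ entries of largest magnitude. Their experiments show a gain. Their theorem has a non-vanishing additive term and does not improve the dependence on $\kappa$. Other Newton-type methods have fast rates that are local or assume good conditioning [Yuan and Liu, 2014; Meng and Zhao, 2020; Zhou *et al.*, 2021]. This leaves a basic question. *Could a better matrix $H$, or any other use of curvature, remove the condition number from the iteration count?*

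Existing lower bounds do not answer it. Hardness results for sparse regression concern polynomial-time solvability [Foster *et al.*, 2015]. In particular, Lin *et al.* [2026] rule out $s=O(\kappa^{1-\delta}s^*)$ under a small-set expansion hypothesis, which says nothing about the tractable regime. Oracle lower bounds [Nesterov, 2004; Arjevani and Shamir, 2017; Diakonikolas and Guzmán, 2019] limit access to the objective, whereas one gradient and the full Hessian reveal all of Eq. (1).

We answer the question by encoding any circuit of size $W$ in a sparse recovery problem with $\kappa=O(W^2\log^4W)$. The consequences are as follows.

- A method with $\kappa^{\alpha}$ iterations would reduce the depth of every such circuit to about $W^{2\alpha}$ (Theorem 1). A uniform deterministic method with polylogarithmically many iterations would imply $\mathsf{EXP}=\mathsf{PSPACE}$ (Corollary 2).
- The exponent $1/2$ is attained (Theorem 2).
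- For the algorithm of Gao and Huang, even with the exact inverse Hessian, the same instances give an unconditional $\Omega(\sqrt\kappa)$ bound (Section 4).

Our Hessians have two distinct eigenvalues. Without the constraint, conjugate gradients and BFGS with exact line search therefore finish in two iterations [Nocedal and Wright, 2006].

The closest earlier result that we know is that of Kalai *et al.* [2016], who use no-signalling proofs to show that approximate linear programming over a fixed polyhedron is P-hard under quasi-polynomial reductions. It involves neither sparsity nor a condition number. Our main difficulty is to keep $\kappa$ near $W^2$ while tolerating a sparsity relaxation by an arbitrary power of $\kappa$.

We borrow several ideas. Harrow *et al.* [2009] bound the dependence on $\kappa$ of quantum linear solvers by encoding a circuit's history. We also use sign-vector fingerprints [Buhrman *et al.*, 2001], tree hashing [Wegman and Carter, 1981], and pairs of incoherent bases [Donoho and Huo, 2001].

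**Notation** Real vectors are bold, and vectors over $\mathbb F_2$ are not. The vector $\mathbf w_I$ is the restriction of $\mathbf w$ to a set $I$ of coordinates, and $\otimes$ is the Kronecker product. The extreme eigenvalues of the Hessian $2X^\top X$ are $\lambda>0$ and $L$, and $\kappa=L/\lambda$. Every restricted condition number of $\mathcal F$ is at most $\kappa$, so our lower bounds also apply to rates stated with restricted constants. The optimal value of Eq. (1) is $\mathcal F^*$. Data are rational, with total bit length $\Lambda$. Circuits have fan-in two.

## 2 Second-Order Methods and a Hard Family of Sparse Learning Models

In this section, we specify the task and the methods, and then construct the hard instances.

**The task** For a nonzero $s^*$-sparse vector $\mathbf w^*$, define its *noise level* as

$$\sigma=\frac{\sqrt{s^*}\,\|\nabla\mathcal F(\mathbf w^*)\|_\infty}{\lambda\|\mathbf w^*\|_2}.\tag{3}$$

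This is the usual statistical error, divided by the size of the signal. We say that a method *recovers sparse parameters* if there is a constant $c$ with the following property. For every instance and every $\mathbf w^*$ with $\sigma\le(2\kappa)^{-c}$, the output satisfies

$$\|\mathbf w-\mathbf w^*\|_2\le\tfrac14\|\mathbf w^*\|_2\tag{4}$$

with probability at least $2/3$. The output need not be sparse. Corollary 1 will show that the standard guarantee on the objective value implies recovery.

**The methods** Some limit on the computation of $H$ is unavoidable. Whenever $\mathcal F(\mathbf w)>\mathcal F(\mathbf w^*)$, there is a positive definite $H$ with $H\nabla\mathcal F(\mathbf w)=\mathbf w-\mathbf w^*$, and this matrix finishes in one iteration.

We define a *step* to be any Boolean circuit of depth $\mathrm{polylog}\,\Lambda$ and size $2^{\mathrm{polylog}\,\Lambda}$. It reads $\mathbf y$, random bits, and the outputs of earlier steps. Its wiring may depend arbitrarily on $X$, $s^*$ and $\Lambda$, so any preconditioner computed from $X$ is free. A method has *exponent* $\alpha$ if it uses at most $\kappa^\alpha\,\mathrm{polylog}(\kappa\Lambda)$ steps.

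Sorting, iterated matrix products and matrix inversion are steps [Csanky, 1976; Cook, 1985]. Thus, with polynomially many bits of precision, each of the following is a step:

- a full or stochastic gradient, or a thresholding operation;
- an L-BFGS product with any polynomial memory, since the recursion unrolls into a sum of matrix products;
- a Newton solve on all coordinates, on a chosen support, or with adaptive weights.

**Phases and moves** Fix an even integer $t\ge2$ and put $q=2^t$. Consider $p$ binary variables, to be listed below, and put $N=2^p$. A *phase* is a function $P:\mathbb F_2^p\to\mathbb F_2$. It defines the unit vector

$$\boldsymbol\psi(P)=N^{-1/2}(-1)^P\in\mathbb R^N .$$

A *block* is a list $z=(z',z'')$ of $2t$ distinct variables, split into halves. Write $o$ for the other variables. A phase is *readable* on the block if

$$P(z,o)=\beta(o)\langle z',z''\rangle+\langle\ell(o),z\rangle+\gamma(o)\tag{5}$$

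for some functions $\beta,\ell,\gamma$, which are then unique. A *move* consists of a block and a *rule* $\pi(o,\beta,\ell)\in\mathbb F_2$. It applies to phases that are readable on its block, and sends $P$ to $P+\pi(o,\beta(o),\ell(o))$.

Each move defines two $N\times2N$ matrices, with columns indexed by triples $(o,\beta,\ell)\in\mathbb F_2^{p-2t}\times\mathbb F_2\times\mathbb F_2^{2t}$:

$$\Phi_{(z,o'),(o,\beta,\ell)}=\frac{\mathbb 1[o'=o]}{q}(-1)^{\beta\langle z',z''\rangle+\langle\ell,z\rangle},\qquad \Psi=\Phi\Sigma,\qquad\Sigma=\mathrm{diag}\big((-1)^{\pi(o,\beta,\ell)}\big).\tag{6}$$

**The program of a circuit** Let $C$ be a NAND circuit with $W\ge2$ nodes, counting inputs. Label the nodes by distinct strings in $\{0,1\}^m$, where $m=\lceil\log_2W\rceil$. The variables are the entries of

- matrices $K_{j,0},K_{j,1}\in\mathbb F_2^{t\times t}$ and vectors $b_j\in\mathbb F_2^t$, for $0\le j<m$;
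- a register $a\in\mathbb F_2^{2t}$.

Thus $p=2mt^2+mt+2t$, which is even. A *memory* $u$ assigns a bit to each string of length $m$. For a string $\nu$ of length $j\le m$, define the hash $G_\nu(u)\in\mathbb F_2^t$ by

$$G_\nu(u)=\begin{cases}(u_\nu,0,\dots,0)^\top,&j=m,\\ K_{j,0}G_{\nu0}(u)+K_{j,1}G_{\nu1}(u),&j<m.\end{cases}\tag{7}$$

It is linear in $u$ and involves only matrices of level at least $j$. We represent a memory $u$ and a register content $\rho\in\mathbb F_2^{2t}$ by the phase

$$P_{u,\rho}=\langle b_0,G_\emptyset(u)\rangle+\langle\rho,a\rangle .\tag{8}$$

For a node $i=i_1\cdots i_m$, let $Z_{j,k}$ be the block in which $z'=b_j$ and $z''$ is column $k$ of $K_{j,i_{j+1}}$. For $r\in\{1,2\}$, the procedure $\mathrm{Load}(i,r)$ has three stages.

1. For $j=0,\dots,m-2$ and, within each $j$, for $k=1,\dots,t$, move on $Z_{j,k}$ with rule $\beta\cdot(b_{j+1})_k$.
2. Move on $Z_{m-1,1}$ with rule $\beta\cdot a_r$.
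3. Repeat the moves of stage 1 in reverse order.

The *program* of $C$ visits the gates in topological order. For a gate $i$ with inputs $i',i''$, it performs $\mathrm{Load}(i',1)$ and $\mathrm{Load}(i'',2)$. It then moves on the block $a$ with rule

$$(1+\ell_1\ell_2)\,\langle b_0,G_\emptyset(e_i)\rangle,\tag{9}$$

where $e_i$ is the memory with a single 1 at $i$, and repeats the two loads. After the last gate, it performs $\mathrm{Load}(\text{output node},1)$.

A load has at most $2mt-1$ moves, so at most $8mtW$ moves have been used. We append *idle* moves, with block $a$ and rule $0$, until the length is

$$T=16mtW.$$

The program does not depend on the input $x$ of $C$. The initial phase is $P_0=P_{u,0}$, where $u$ equals $x$ on the input nodes and $0$ elsewhere.

**The design and the response** Let $\Phi_\tau,\Psi_\tau$ be the matrices of move $\tau$. Define $M_+,M_-\in\mathbb R^{TN\times2TN}$ blockwise by

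$$(M_\pm\mathbf v)_\tau=\Phi_\tau\mathbf v_\tau\pm\Psi_{\tau-1}\mathbf v_{\tau-1},\qquad\tau=1,\dots,T,$$

omitting the second term for $\tau=1$. Let $E\in\mathbb R^{TN\times N}$ be the inclusion of the first block, and put $M'=[M_+,\ 2E]$. Let $B$ be the orthogonal $N\times N$ Hadamard matrix, whose entries are $\pm N^{-1/2}$. With $\mu=(4T)^{-2}$, set

$$A=[\,M_-\otimes I_N,\ \ M'\otimes B\,],\qquad X=\begin{bmatrix}A\\ \sqrt\mu\,I\end{bmatrix},\qquad \mathbf y=\begin{bmatrix}E\boldsymbol\psi(P_0)\otimes\mathbf e_1\\ \mathbf 0\end{bmatrix},\qquad s^*=\frac{TN}{q^2}.\tag{10}$$

All entries are rational, and the dimension is $d=(4T+1)N^2$. The first group of columns of $A$ carries the computation. The second group makes the rows of $A$ orthogonal. Let $I_0$ and $I_1$ be the coordinates of the first group with $\tau>T/2$ and with $\ell_1=0$ and $\ell_1=1$, respectively.

**A matching method** Algorithm 1 is generalized orthogonal matching pursuit [Wang *et al.*, 2012] with a particular batch size. Each of its iterations is one step.

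**Algorithm 1** Greedy Newton method for Eq. (1).

> **Input:** $X$, $\mathbf y$, $s^*$, $\kappa$, and $0<\epsilon\le1$.
>
> Set $\mathcal S=\emptyset$, $\mathbf w=\mathbf 0$ and $\bar s=\lceil\sqrt\kappa\rceil s^*$.
>
> Repeat $\lceil6\sqrt\kappa\ln(2/\epsilon)\rceil$ times:
> 1. Let $J$ index the $\bar s$ entries of $\nabla\mathcal F(\mathbf w)$ outside $\mathcal S$ of largest magnitude, or all of them if fewer remain.
> 2. Set $\mathcal S\leftarrow\mathcal S\cup J$.
> 3. Let $\mathbf w$ minimize $\mathcal F$ over the vectors supported on $\mathcal S$.
>
> **Return** $\mathbf w$.

## 3 Convergence Analysis

Our theorems are unconditional. To read Theorem 1 as a lower bound, we need one assumption.

**Assumption 1.** *(No General Speed-up) There is no $\delta>0$ such that every Boolean function with a circuit of size $W$ also has a circuit of depth $O(W^{1-\delta})$ and size $2^{\mathrm{polylog}\,W}$.*

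The classical general bound on depth is $O(W/\log W)$ [Paterson and Valiant, 1976]. If Assumption 1 failed, circuits of quasi-polynomial size could shortcut long hash chains, whose sequential nature underlies proofs of sequential work [Mahmoody *et al.*, 2013].

We need four lemmas. The first expresses a move through a sparse vector.

**Lemma 1.** *The matrices of a move satisfy $\Phi\Phi^\top=\Psi\Psi^\top=2I$. If the move sends $P$ to $P'$, then there is a unit vector $\mathbf h$, supported on the $N/q^2$ triples $(o,\beta(o),\ell(o))$, such that*

$$\Phi\mathbf h=\boldsymbol\psi(P),\qquad\Psi\mathbf h=\boldsymbol\psi(P'),$$

$$\|\Phi^\top\boldsymbol\psi(P)-\mathbf h\|_\infty\le N^{-1/2},\qquad\|\Psi^\top\boldsymbol\psi(P')-\mathbf h\|_\infty\le N^{-1/2}.\tag{11}$$

*Proof.* For each fixed $\beta$, the columns of $\Phi$ form an orthonormal basis, by orthogonality of characters. This gives the first claim.

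Columns with different $o$ have disjoint supports. Two columns with the same $o$ and different $\beta$ have an inner product of the form

$$q^{-2}\sum_{z',z''}(-1)^{\langle z',z''\rangle+\langle\ell',z'\rangle+\langle\ell'',z''\rangle}=q^{-1}(-1)^{\langle\ell',\ell''\rangle},$$

because summing over $z'$ forces $z''=\ell'$.

Give $\mathbf h$ the value $(-1)^{\gamma(o)}q/\sqrt N$ at $(o,\beta(o),\ell(o))$. It is a unit vector, and Eq. (5) gives $\Phi\mathbf h=\boldsymbol\psi(P)$. Since $\mathbf h$ has one nonzero entry for each $o$, every entry of $\Phi^\top\Phi\mathbf h-\mathbf h$ is $0$ or $\pm N^{-1/2}$.

The phase $P'$ is readable with the same $\beta$ and $\ell$, and the same construction applied to it gives $\Sigma\mathbf h$. Hence $\Psi\mathbf h=\boldsymbol\psi(P')$, and $\Psi^\top\boldsymbol\psi(P')-\mathbf h=\Sigma(\Phi^\top\boldsymbol\psi(P')-\Sigma\mathbf h)$ obeys the same bound. □

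**Lemma 2.** *For every input $x$, each move of the program applies to the phase that precedes it. In each of the last $T/2$ moves, $\ell_1(o)=C(x)$ for all $o$.*

*Proof.* We first show that $\mathrm{Load}(i,r)$, applied to $P_{u,\rho}$, adds $u_i$ to $\rho_r$ and changes nothing else. Let $\nu_j$ be the prefix of $i$ of length $j$, and write $g_j=G_{\nu_j}(u)$. For $j<m$, consider any phase

$$\sum_{j'\le j}\langle b_{j'},g_{j'}\rangle+\sum_{k'\in D}(b_{j+1})_{k'}(g_{j+1})_{k'}+\langle\rho',a\rangle,\tag{12}$$

where $\rho'$ is constant and $D\subseteq\{1,\dots,t\}$, with $D=\emptyset$ if $j=m-1$. We claim that it is readable on $Z_{j,k}$, with $\beta=(g_{j+1})_k$. There are three kinds of terms.

- A term with $j'<j$ does not contain $z'=b_j$. It is affine in $z''$, because each product in the expansion of Eq. (7) contains one matrix of level $j$.
- The term with $j'=j$ is $\langle b_j,K_{j,0}G_{\nu_j0}(u)+K_{j,1}G_{\nu_j1}(u)\rangle$. The two hashes do not involve level $j$. So this term is $(g_{j+1})_k\langle z',z''\rangle$ plus a linear function of $z'$ that does not involve $z''$.
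- The remaining terms do not involve the block.

This proves the claim.

The load starts from Eq. (12) with $j=0$ and $D=\emptyset$. Each move of stage 1 adds $(b_{j+1})_k(g_{j+1})_k$, which inserts $k$ into $D$. Once $D$ is full, the phase has the form (12) for $j+1$ with $D=\emptyset$. In stage 2 we have $\beta=(g_m)_1=u_i$, so the move adds $u_ia_r$. By the claim, each move of stage 3 applies and adds the same term as its counterpart in stage 1. These terms cancel over $\mathbb F_2$.

Next, $P_{u,\rho}$ is readable on the block $a$, with $\beta=0$ and $\ell=\rho$. When Eq. (9) is used, $\rho_1=u_{i'}$ and $\rho_2=u_{i''}$. By linearity of $G_\emptyset$, the move changes $u_i$ from $0$ to $1+u_{i'}u_{i''}$, the value of the gate. The repeated loads reset $\rho$ to $0$.

By induction, the last load sets $\rho_1=C(x)$. The last $T/2$ moves are idle, so they have $\ell_1=C(x)$. □

**Lemma 3.** *In Eq. (10), the Hessian has exactly two distinct eigenvalues, and $\kappa=1+128T^2$. For every input $x$, there is an $s^*$-sparse vector $\mathbf w^*$ with noise level $\sigma\le\kappa2^{-t}$ such that*

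$$\|\mathbf w^*_{I_{C(x)}}\|_2>\tfrac12\|\mathbf w^*\|_2,\qquad \mathbf w^*_{I_{1-C(x)}}=\mathbf 0.\tag{13}$$

*Proof.* The off-diagonal blocks cancel in $M_+M_+^\top+M_-M_-^\top$. By Lemma 1, this sum is $\mathrm{diag}(4I,8I,\dots,8I)$. Therefore

$$M_-M_-^\top+M'M'^\top=8I,\qquad AA^\top=8I,\qquad\|M'\|_2\le\sqrt8.$$

Since $A$ has more columns than rows, the Hessian $2(A^\top A+\mu I)$ has the eigenvalues $\lambda=2\mu$ and $L=2(8+\mu)$. This gives $\kappa$.

Put $\theta_0=1$, and let $\theta_1,\dots,\theta_T$ minimize

$$\sum_{\tau=1}^T\big(\delta_\tau^2+\mu\theta_\tau^2\big),\qquad\text{where }\delta_\tau=\theta_\tau-\theta_{\tau-1}.$$

Comparison with the constant sequence $1$, followed by the Cauchy–Schwarz inequality, gives

$$\sum_{\tau=1}^T\delta_\tau^2\le\mu T,\qquad\sum_{\tau=1}^T\theta_\tau^2\le T,\qquad|\theta_\tau-1|\le T\sqrt\mu=\tfrac14.\tag{14}$$

With $\delta_{T+1}=0$, the stationarity conditions are

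$$\delta_\tau-\delta_{\tau+1}+\mu\theta_\tau=0.\tag{15}$$

Let $P_\tau$ be the phase after $\tau$ moves, let $\boldsymbol\psi_\tau=\boldsymbol\psi(P_\tau)$, and let $\mathbf h_\tau$ be the vector of Lemma 1 for move $\tau$. Define

$$\mathbf v^*=(\theta_1\mathbf h_1,\dots,\theta_T\mathbf h_T),\qquad\mathbf w^*=(\mathbf v^*\otimes\mathbf e_1,\ \mathbf 0).$$

This vector is $s^*$-sparse, and $\frac34\sqrt T\le\|\mathbf w^*\|_2\le\sqrt T$. By Lemma 2, its blocks with $\tau>T/2$ are supported in $I_{C(x)}$. Their total squared norm is at least $\frac9{32}T>\frac14T$. This proves Eq. (13).

It remains to bound the gradient. By Lemma 1, the residual $\mathbf r=M_-\mathbf v^*-E\boldsymbol\psi_0$ has blocks $\delta_\tau\boldsymbol\psi_{\tau-1}$, so $\|\mathbf r\|_2^2\le\mu T$. Moreover,

$$\tfrac12\nabla\mathcal F(\mathbf w^*)=\big((M_-^\top\mathbf r+\mu\mathbf v^*)\otimes\mathbf e_1,\ \ M'^\top\mathbf r\otimes B^\top\mathbf e_1\big).$$

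The entries of the second part have magnitude at most $\|M'^\top\mathbf r\|_2/\sqrt N\le\sqrt{8\mu T/N}$. By Eq. (15), block $\tau$ of $M_-^\top\mathbf r+\mu\mathbf v^*$ equals

$$\delta_\tau(\Phi_\tau^\top\boldsymbol\psi_{\tau-1}-\mathbf h_\tau)-\delta_{\tau+1}(\Psi_\tau^\top\boldsymbol\psi_\tau-\mathbf h_\tau).$$

By Eqs. (11) and (14), its entries have magnitude at most $\sqrt{2\mu T/N}$. Substituting into Eq. (3), we obtain

$$\sigma\le\frac{(\sqrt{TN}/q)\cdot2\sqrt{8\mu T/N}}{2\mu\cdot\frac34\sqrt T}=\frac{16\sqrt8}{3}\cdot\frac{T^{3/2}}q\le\frac\kappa q .$$

□

Increasing $t$ thus reduces the noise exponentially, while $\kappa$ grows only quadratically. The last lemma is the standard passage from objective values to parameters, as in Corollary 1 of [Gao and Huang, 2018].

**Lemma 4.** *Let $\mathbf w^*$ have noise level $\sigma\le1$, and let $0<\epsilon\le1$. Suppose that a random vector $\mathbf w$ satisfies*

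$$\|\mathbf w\|_0\le Ss^*,\qquad \mathbb E\,\mathcal F(\mathbf w)-\mathcal F^*\le\epsilon\,(\mathcal F(\mathbf 0)-\mathcal F^*).\tag{16}$$

*Then $\mathbb E\|\mathbf w-\mathbf w^*\|_2\le\big(2\sigma\sqrt{S+1}+2\sqrt{\epsilon\kappa}\big)\|\mathbf w^*\|_2$.*

*Proof.* Since $\mathcal F^*\le\mathcal F(\mathbf w^*)$, smoothness gives

$$\mathbb E\,\mathcal F(\mathbf w)-\mathcal F(\mathbf w^*)\le\epsilon(\mathcal F(\mathbf 0)-\mathcal F(\mathbf w^*))\le\epsilon(\sigma\lambda+L/2)\|\mathbf w^*\|_2^2\le2\epsilon L\|\mathbf w^*\|_2^2 .$$

Put $\xi=\|\mathbf w-\mathbf w^*\|_2/\|\mathbf w^*\|_2$. The vector $\mathbf w-\mathbf w^*$ is $(S+1)s^*$-sparse, so strong convexity gives

$$\mathcal F(\mathbf w)-\mathcal F(\mathbf w^*)\ge\lambda\big(\xi^2/2-\sigma\sqrt{S+1}\,\xi\big)\|\mathbf w^*\|_2^2.$$

Hence $(\mathbb E\xi)^2-2\sigma\sqrt{S+1}\,\mathbb E\xi\le4\epsilon\kappa$, and the claim follows. □

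We can now prove the main result.

**Theorem 1.** *Suppose that a method of exponent $\alpha\ge0$ recovers sparse parameters, even if only on instances whose Hessian has two distinct eigenvalues. Then every Boolean function with a circuit of size $W$ has a circuit of*

$$\text{depth }\ W^{2\alpha}\,\mathrm{polylog}\,W\qquad\text{and size }\ 2^{\mathrm{polylog}\,W}.$$

*In particular, Assumption 1 implies $\alpha\ge1/2$.*

*Proof.* At the cost of a constant factor in size, the circuit $C$ consists of NAND gates. Let $c$ be the constant of the method. Take the least even $t\ge2$ for which the instance (10) satisfies $2^t\ge(2\kappa)^{c+1}$. Since $\kappa=O(t^2W^2\log^2W)$, we have

$$t=O(\log W),\qquad\kappa=O(W^2\log^4W),\qquad\log\Lambda=O(\log^3W).\tag{17}$$

By Lemma 3, for every input $x$, the vector $\mathbf w^*$ has noise level at most $(2\kappa)^{-c}$.

The design $X$ does not depend on $x$, so the same steps serve for all inputs. We build a circuit in three parts.

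1. Compute $\mathbf y$ from $x$. Only the signs of its entries depend on $x$. By linearity of Eq. (7), each sign is a parity of input bits. This takes depth $O(\log W)$.
2. Run the method to obtain $\mathbf w$. By Eq. (17), this takes depth $W^{2\alpha}\,\mathrm{polylog}\,W$.
3. Output $1$ exactly when $\|\mathbf w_{I_1}\|_2^2>\|\mathbf w_{I_0}\|_2^2$. This is rational arithmetic on $2^{\mathrm{polylog}\,W}$ bits and takes depth $\mathrm{polylog}\,W$.

Each part has size $2^{\mathrm{polylog}\,W}$. Whenever Eq. (4) holds, Eq. (13) gives

$$\|\mathbf w_{I_{C(x)}}\|_2>\tfrac14\|\mathbf w^*\|_2\ge\|\mathbf w_{I_{1-C(x)}}\|_2 .$$

So the output equals $C(x)$ with probability at least $2/3$.

We remove the randomness as in [Adleman, 1978]. The majority of $O(W)$ independent parallel copies errs with probability less than $2^{-W}$ on each input. There are at most $2^W$ inputs, so some fixed choice of the random bits is correct on all of them. □

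**Remark 1.** *The theorem concerns rates that depend polylogarithmically on the dimension, as the usual linear rates do. In our instances $d$ and $s^*$ are quasi-polynomial in $\kappa$, so iteration bounds that are polynomial in $s^*$ are not excluded. Some noise is necessary: if $\nabla\mathcal F(\mathbf w^*)=\mathbf 0$ and $\lambda>0$, then one Newton step returns $\mathbf w^*$.*

The same conclusion holds for the optimization problem, with any polynomial relaxation of the sparsity level.

**Corollary 1.** *Fix $c_0\ge1$. Suppose that, for every $0<\epsilon\le1$, a method achieves Eq. (16) with $S=(2\kappa/\epsilon)^{c_0}$ in $\kappa^\alpha\,\mathrm{polylog}(\kappa\Lambda/\epsilon)$ steps. Then it recovers sparse parameters with exponent $\alpha$, and Theorem 1 applies.*

*Proof.* Take $\epsilon=1/(48^2\kappa)$, so that $2\sqrt{\epsilon\kappa}=1/24$ and $S\le(2\kappa)^{13c_0}$. For a large enough constant $c$, the condition $\sigma\le(2\kappa)^{-c}$ gives $2\sigma\sqrt{S+1}\le1/24$. By Lemma 4, the expected relative error is at most $1/12$. Markov's inequality gives Eq. (4) with probability at least $2/3$. □

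Call a method *uniform* if it is deterministic and its circuit can be printed from $X$, $s^*$ and $\Lambda$ in space $\mathrm{polylog}(\kappa\Lambda)$.

**Corollary 2.** *If the method in Theorem 1 is uniform, then topologically ordered circuits of size $W$ can be evaluated in space $W^{2\alpha}\,\mathrm{polylog}\,W$. If also $\alpha=0$, then every problem in $\mathsf P$ is solvable in polylogarithmic space, and $\mathsf{EXP}=\mathsf{PSPACE}$.*

*Proof.* By Eqs. (6)–(10), each entry of $X$ and $\mathbf y$ is computable from $(C,x)$ in space $\mathrm{poly}(m,t)$. Hence the three-part circuit in the proof of Theorem 1 can be printed in space $\mathrm{polylog}\,W$. Depth-first evaluation, recomputing its description as needed, uses space at most its depth times $\mathrm{polylog}\,W$ [Borodin, 1977]. Circuit evaluation is P-complete [Ladner, 1975], and the last claim follows by padding. □

For comparison, $\alpha<1/4$ would improve the $\sqrt W\,\mathrm{polylog}\,W$ space bound of Williams [2025].

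We next show that the exponent $1/2$ cannot be raised. The proof refines the greedy analysis of Shalev-Shwartz *et al.* [2010] by also tracking the part of the optimum that has not yet been selected.

**Theorem 2.** *Algorithm 1 achieves Eq. (16) with $S=O(\kappa\log(2/\epsilon))$. Hence it recovers sparse parameters with exponent $1/2$.*

*Proof.* The sparsity bound follows by counting the selected coordinates. Let $\bar{\mathbf w}$ solve Eq. (1), and define

$$V=\mathcal F(\mathbf w)-\mathcal F^*+\tfrac\lambda2R^2,\qquad R=\|\bar{\mathbf w}_{\mathcal S^c}\|_2.$$

Since $\langle\nabla\mathcal F(\bar{\mathbf w}),\bar{\mathbf w}\rangle=0$, strong convexity shows that initially $V\le2(\mathcal F(\mathbf 0)-\mathcal F^*)$. The objective never increases, so we may assume $\mathcal F(\mathbf w)\ge\mathcal F^*$ throughout.

Consider one iteration, and let $\mathbf g=\nabla\mathcal F(\mathbf w)$, which vanishes on $\mathcal S$. The new iterate is at least as good as $\mathbf w-\mathbf g_J/L$. Thus $V$ decreases by an amount

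$$\Delta\ge\frac{\|\mathbf g_J\|_2^2}{2L}+\frac\lambda2\|\bar{\mathbf w}_J\|_2^2\ge\frac{\|\mathbf g_J\|_2\|\bar{\mathbf w}_J\|_2}{\sqrt\kappa}.$$

Outside $\mathcal S\cup J$, the entries of $\mathbf g$ have magnitude at most $\|\mathbf g_J\|_2/\sqrt{\bar s}$. Strong convexity and $\|\mathbf w-\bar{\mathbf w}\|_2\ge R$ now give

$$\begin{aligned}V\le-\langle\mathbf g,\bar{\mathbf w}\rangle&\le\|\mathbf g_J\|_2\|\bar{\mathbf w}_J\|_2+\sqrt{s^*/\bar s}\,\|\mathbf g_J\|_2R\\&\le\sqrt\kappa\,\Delta+\frac{s^*}{\bar s\lambda}\|\mathbf g_J\|_2^2+\frac\lambda4R^2\\&\le3\sqrt\kappa\,\Delta+V/2 .\end{aligned}$$

Each iteration therefore multiplies $V$ by at most $1-1/(6\sqrt\kappa)$, which proves Eq. (16). Recovery follows from Corollary 1. □

**Remark 2.** *A complexity assumption cannot be avoided for this class of methods. Algorithm 1 can be stopped after $d$ iterations and runs in polynomial time. If all circuits of polynomial size had equivalents of polylogarithmic depth, the whole algorithm would be one step. Thus, for $\alpha=0$, Theorem 1 is an equivalence.*

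## 4 An Unconditional Bound for Stochastic L-BFGS

Our results concern the worst case, and we report no experiments. Instead, we examine the update (2) directly on the instances (10), using the chain argument of Nesterov [2004]. Here a mini-batch is a set of rows of $X$.

**Proposition 1.** *Start the algorithm of Gao and Huang [2018] at $\mathbf 0$ on an instance (10), with any step size, memory, batch sizes and sparsity level. During the first $\sqrt{\kappa-1}/46$ inner iterations, counted across epochs, its error exceeds $\frac12\|\mathbf w^*\|_2$. The same holds if $H$ is replaced by the exact inverse Hessian, or by any other function of the Hessian.*

*Proof.* Assign the coordinates arising from block column $\tau$ of $M_-$ or $M_+$ to layer $\tau$, and those arising from $E$ to layer 1. Say that a vector has *reach* $k$ if it vanishes beyond layer $k$. Linear combinations and thresholding preserve this property.

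Each row of $X$ meets at most two consecutive layers, and rows with a nonzero response meet only layer 1. So a gradient evaluation or a Hessian-vector product, on any batch, increases the reach by at most one. The Hessian has two eigenvalues, so every function of it is an affine function of it and has the same property.

An L-BFGS direction is a linear combination of the gradient and the stored correction pairs. Therefore, in either version, one iteration increases the largest reach among the iterates and pairs by at most two. During the first $T/4\ge\sqrt{\kappa-1}/46$ iterations, the iterates vanish on $I_0\cup I_1$. Eq. (13) completes the proof. □

This argument does not cover Newton solves on a chosen support, adaptive reweighting, or other starting points. Theorem 1 covers all of them.

## 5 Conclusion

We have shown that sparse least squares with condition number $\kappa$ can carry an arbitrary computation of length nearly $\sqrt\kappa$. This remains true when the statistical error is negligible and the inverse Hessian is known in closed form. Unless all circuits admit a polynomial parallel speed-up, the best iteration exponent for second-order sparse learning is therefore exactly $1/2$. It remains open whether the instances can have polynomial size, and whether the barrier persists for noiseless underdetermined problems with only restricted strong convexity.
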